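# Characterizing a stable bargaining solution for evidential cooperation in large worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

*Evidential cooperation in large worlds* (ECL) is the proposal that similar agents in causally disconnected places should pursue a compromise between their values. Since they cannot talk, the compromise has to be one that each of them can derive alone and that no subgroup wants to leave. Treutlein (2023) showed that the Nash bargaining solution can fail the second requirement, and asked how to choose a stable solution.

I consider additively separable games with at least three players. Contributions to others are measured from a fixed floor, and every player can benefit every other, directly or through intermediaries. I show that exactly one bargaining solution on these games is coalitionally stable and satisfies independence of irrelevant alternatives, applied to individual feasible sets. It maximizes a weighted sum of utilities, with weights under which each player receives the value of what they contribute.

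I then add separate concave returns $f$ to the multiverse-wide totals of goods. For a given class of smooth, increasing returns, the two axioms can be met if and only if $t^2f'(t)$ is strictly increasing for every $f$ in the class. The solution is then unique again.

Finally, I show that in the additively separable case the solution survives a failure of common knowledge. Fix a reference game as above and assume a common prior under which the expected fraction of the multiverse not described by that game is $\varepsilon$. The expected payoffs of the types it describes then move by $O(\sqrt\varepsilon)$ on average, uniformly over finite type spaces with bounded payoffs.

## 1 Introduction

In a sufficiently large universe, or *multiverse*, an agent's choice is evidence about the choices of similar agents elsewhere. If these agents have different goals, all of them may gain when each gives some weight to the goals of the others. This is *evidential cooperation in large worlds* (ECL) (Oesterheld 2017).

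To act on the idea, one has to know how much weight to give to whom. Treutlein (2023) models this as a bargaining problem and proposes the Nash bargaining solution (NBS) as a Schelling point, largely because of its axioms. He also finds that a coalition can sometimes do better by ignoring the NBS and trading only among its members. Using a theorem of Scarf (1967), he proves that stable payoffs exist when utilities are additively separable across universes.

However, there are typically many stable payoffs. A set of acceptable compromises is of little use to agents who cannot discuss which one to pick. Treutlein leaves open how to choose a stable solution, what happens without additive separability, and whether ECL survives without common knowledge of the model.

In this report, I show that stability and a version of one of Nash's own axioms determine the compromise. I then use the resulting solution to address the other two questions.

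### 1.1 Summary

#### 1.1.1 The reciprocal solution

In an additively separable game, player $i$ picks a vector of utility contributions from a compact convex set $F_i$, and payoffs are the sum of these vectors. I measure contributions to others from a floor, so that they are nonnegative. A feasible payoff vector $u$ is *reciprocal* if there are weights $\lambda_j>0$ with

$$\lambda_i u_i=\max_{x\in F_i}\sum_j\lambda_jx_j\qquad\text{for every player } i.$$

Everyone maximizes the same weighted sum, and what each player receives is worth exactly what they add to that sum.

A game is *connected* if benefits can pass from any player to any other along a chain of players. Connected games have exactly one reciprocal payoff vector. My main result is that, on connected games with at least three players, choosing this vector is the only way to satisfy coalitional stability together with independence of irrelevant alternatives for individual feasible sets (Theorem 11). Pareto optimality, anonymity, scale invariance, and continuity follow without being assumed.

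#### 1.1.2 Diminishing returns across the multiverse

Suppose players also have smooth concave returns $f$ to the multiverse-wide totals of some goods. On connected games with at least three players, the two axioms are consistent exactly when $t^2f'(t)$ is strictly increasing for each admitted $f$ (Theorem 12). Thus, $\sqrt{1+t}$ and $\log(1+t)$ can be admitted, while $-e^{-t}$ cannot.

#### 1.1.3 Incomplete information

With additively separable utilities and finitely many types, the solution can be computed from the types' beliefs alone. If there is also a common prior, I bound how far payoffs can move when a connected reference game is only approximately right (Theorem 19). The bound does not depend on the number of types or on what they believe about each other's beliefs.

### 1.2 Outline

- In Section 2, I state my assumptions.
- In Section 3, I define the reciprocal solution and prove both characterizations.
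- In Section 4, I treat incomplete information. One proof is deferred to Appendix A.
- In Section 5, I discuss floors and dependency equilibria.
- In Section 6, I conclude and list open questions.

### 1.3 Related work

Reciprocal outcomes are Lindahl equilibria of an economy in which players trade externalities. That such equilibria exist and lie in the core is classical (Shapley and Shubik 1969; Foley 1970). The closest model is that of Elliott and Golub (2019), who describe Lindahl outcomes through network centralities when each player chooses one effort level. Lemmas 4 and 5 adapt standard arguments, the first following Negishi (1960).

Earlier foundations for Lindahl outcomes give sets of outcomes. Hurwicz (1979) shows that a continuous, efficient, individually rational, and Nash-implementable rule must contain all of them. Gul and Pesendorfer (2020) axiomatize the set of equal-income Lindahl payoffs as a bargaining solution, using a relative of Nash's independence axiom. Their model has neither individual feasible sets nor coalitions. I obtain a single payoff vector from two axioms and determine when those axioms are consistent. The idea of enlarging a game until its solution is forced is due to Nash (1950).

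Uniqueness of equilibrium utilities is known for linear exchange economies (Gale 1976). With fixed budgets and suitably homogeneous utilities, Lindahl equilibria solve Nash-welfare-type programs (Fain, Goel, and Munagala 2016; Tao, Xing, and Zheng 2027). Here, budgets depend on the weights, and one action can benefit many players. The curvature threshold in Theorem 12 is familiar from special classes of exchange economies (Codenotti et al. 2005; see Toda and Walsh 2024). My contribution is to show that it is the exact boundary for the bargaining axioms.

Section 4 adapts the notion of robustness of Kajii and Morris (1997) to a bargaining solution. Its proofs cancel logarithms of weights along cycles, a device from convex programs for linear markets (Jain 2007; Devanur, Garg, and Végh 2016).

## 2 Preliminaries

I make the following assumptions.

1. There are finitely many players, types, and goods. Players make one decision and can commit to it. I take for granted that their decisions are dependent enough for ECL to apply.

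2. There is a fixed *floor* on what each player contributes to each other player. A coalition that leaves the compromise expects the floor from outsiders. I normalize it to zero. There is no sign restriction on what players provide to themselves in utility.

3. Utilities are additively separable across universes, possibly plus concave functions of the multiverse-wide totals of individual goods.

Assumption 2 covers both cores that Treutlein (2023, Sec. 6.2) proves nonempty. For the $\alpha$-core, the floor is the least that player $i$ can give to player $j$. For his threat-free core, it is the least that $i$ gives to $j$ in any strategy that is Pareto optimal for some coalition containing $i$. In the second case, first discard the actions that fall below the floor. No coalition loses a Pareto optimal strategy, so the core is unchanged.

## 3 Complete information bargaining

I begin with an example and the formal setup (Sections 3.1–3.2). I then study reciprocal outcomes (Section 3.3), prove the characterizations (Section 3.4), and make some observations (Section 3.5).

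### 3.1 Example

**Example 1** (Treutlein 2023, Sec. 6.2). Three players have individual feasible sets

$$\begin{aligned}
F_1&=\operatorname{conv}\{(3,0,0),\,(2.5,2.5,0),\,(2,2,2)\},\\
F_2&=\operatorname{conv}\{(0,3,0),\,(2.5,2.5,0),\,(2,2,2)\},\\
F_3&=\operatorname{conv}\{(0,0,3),\,(0.5,0.5,0)\}.
\end{aligned}$$

Each can secure $3$ alone. The NBS with this disagreement point is $(13/3,13/3,17/3)$. It is unstable, since players 1 and 2 can get $5$ each without player 3.

Now take the weights $\lambda=(1,1,1/2)$. The largest weighted sums the players can produce are $5$, $5$, and $3/2$. These equal $\lambda_iu_i$ for the feasible vector $u=(5,5,3)$, so this vector is reciprocal. Player 3 has little to offer and gets a low weight.

### 3.2 Formal setup

A *return function* is a concave, continuously differentiable $f\colon[0,\infty)\to\mathbb R$ with $f'>0$. In particular, $f'(0)$ is finite.

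**Definition 2** (Game). A game $B$ consists of:

- a set of players $N=\{1,\dots,n\}$;
- disjoint finite sets of goods $K_j$ for $j\in N$, with union $K$, where $K_j$ contains one *linear good*, also denoted $j$;
- a return function $f_k$ for each good $k\notin N$, while $f_j(t):=t$ on $\mathbb R$ for linear goods;
- nonempty compact convex action sets $F_i\subseteq\mathbb R^K$ such that $x_k\ge0$ for all $x\in F_i$ and $k\ne i$.

The set of outcomes is $F:=\sum_iF_i$. The utility of outcome $y$ for player $j$ is

$$U_j(y):=\sum_{k\in K_j}f_k(y_k).$$

The game is *additively separable* if $K=N$, so that $U(y)=y$.

A good valued by several players is listed once for each of them. I write $e_k$ for unit vectors.

Draw an edge from $i$ to $j\ne i$ if some $x\in F_i$ has $x_k>0$ for some $k\in K_j$. The game is *connected* if this directed graph is strongly connected.

A nonempty coalition $P\subseteq N$ *blocks* $u\in\mathbb R^n$ if some $z\in\sum_{i\in P}F_i$ has $U_j(z)>u_j$ for all $j\in P$. The *stand-alone payoffs* are $d_i(B):=\max_{x\in F_i}U_i(x)$. A *bargaining solution* on a class of games assigns to each game a vector in $U(F)$.

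### 3.3 Reciprocal outcomes

Given weights $\lambda$ and an outcome $y$, let

$$q_k:=\lambda_jf_k'(y_k)\quad(k\in K_j),\qquad h_i(q):=\max_{x\in F_i}q\cdot x .$$

Thus, $q$ is the gradient at $y$ of the compromise utility function $\sum_j\lambda_jU_j$. In an additively separable game, $q=\lambda$.

**Definition 3** (Reciprocal outcome). An outcome $y\in F$ is *reciprocal* with weights $\lambda\in\mathbb R^n_{>0}$ if

$$\sum_{k\in K_i}q_ky_k\ \ge\ h_i(q)\qquad\text{for all }i\in N.\tag{1}$$

Write $y=\sum_ix^i$ with $x^i\in F_i$. Summing (1) gives $q\cdot y\ge\sum_ih_i(q)\ge\sum_i q\cdot x^i=q\cdot y$. Hence, a reciprocal outcome satisfies

$$\sum_{k\in K_i}q_ky_k=h_i(q)=q\cdot x^i\qquad\text{for all }i\in N.\tag{2}$$

Translating $F_i$ by $ce_i$ adds $c$ to player $i$'s payoffs and $\lambda_ic$ to both sides of (1). We may therefore assume that all actions are nonnegative whenever this is convenient.

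**Lemma 4.** *Every connected game has a reciprocal outcome.*

*Proof.* Assume all actions are nonnegative, and let $\Delta\subseteq\mathbb R^n$ be the unit simplex. For $(\lambda,x^1,\dots,x^n)\in\Delta\times\prod_iF_i$, let $y=\sum_ix^i$, define $q$ as above, and put

$$D_i:=q\cdot x^i-\sum_{k\in K_i}q_ky_k .$$

Then $\sum_iD_i=0$. Map this point to the set

$$\operatorname*{arg\,max}_{\lambda'\in\Delta}\lambda'\cdot D\ \times\ \prod_i\operatorname*{arg\,max}_{x\in F_i}q\cdot x .$$

This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point.

Suppose $D_i<0$ at the fixed point. Then some other $D_j$ is positive, so $\lambda_i=0$. This gives $D_i=q\cdot x^i\ge0$, a contradiction. Hence $D=0$, and (1) holds.

Finally, if $\lambda_i=0$, then $h_i(q)=0$. Since all $f'_k$ are positive, it follows that $\lambda_j=0$ for each edge $i\to j$. By connectedness, $\lambda=0$, which is impossible in $\Delta$. ∎

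**Lemma 5.** *Let $y$ be reciprocal with weights $\lambda$, and let $u=U(y)$.*

*(i) For every coalition $P$ and $z\in\sum_{i\in P}F_i$, we have $\sum_{j\in P}\lambda_jU_j(z)\le\sum_{j\in P}\lambda_ju_j$. In particular, $u$ is Pareto optimal and unblocked.*

*(ii) Every $z\in F$ with $U(z)=u$ is reciprocal.*

*Proof.* By concavity,

$$\lambda_j\bigl(U_j(z)-u_j\bigr)\le\sum_{k\in K_j}q_k(z_k-y_k).\tag{3}$$

We have $z_k\ge0$ for all goods of players outside $P$. Together with (1), this gives

$$\sum_{j\in P}\sum_{k\in K_j}q_kz_k\le q\cdot z\le\sum_{i\in P}h_i(q)\le\sum_{j\in P}\sum_{k\in K_j}q_ky_k .$$

So the right sides of (3) have a nonpositive sum over $P$, which proves (i).

For (ii), take $P=N$. The left sides of (3) vanish, so every right side vanishes too. The tangent inequality is then tight for each good. Hence, $f_k$ is affine between $y_k$ and $z_k$, and $f'_k(z_k)=f'_k(y_k)$. Replacing $y$ by $z$ thus changes neither $q$ nor the left side of (1). ∎

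**Definition 6.** A return function $f$ is *moderate* if $t^2f'(t)$ is strictly increasing on $[0,\infty)$.

For twice differentiable $f$, it suffices that $-tf''(t)/f'(t)<2$.

**Lemma 7.** *If all return functions of a game are moderate, then all its reciprocal outcomes have the same payoffs. In particular, this holds in additively separable games.*

*Proof.* Assume all actions are nonnegative. Let $y$ and $\tilde y$ be reciprocal, with associated $\lambda,q$ and $\tilde\lambda,\tilde q$. Put

$$\bar\lambda_j:=\sqrt{\lambda_j\tilde\lambda_j},\qquad \bar q_k:=\sqrt{q_k\tilde q_k},\qquad a_k:=\sqrt{f'_k(y_k)},\qquad S_j:=\sum_{k\in K_j}a_k^2y_k ,$$

and define $\tilde a_k,\tilde S_j$ in the same way from $\tilde y$. By the Cauchy–Schwarz inequality and (2), every $x\in F_i$ satisfies

$$\bar q\cdot x\le\sqrt{(q\cdot x)(\tilde q\cdot x)}\le\bar\lambda_i\sqrt{S_i\tilde S_i}.$$

Since $y,\tilde y\in F$, it follows that $\bar q\cdot(y+\tilde y)\le2\sum_j\bar\lambda_j\sqrt{S_j\tilde S_j}$. Now use $\bar q_k=\bar\lambda_ja_k\tilde a_k$ for $k\in K_j$, together with

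$$a_k\tilde a_k(y_k+\tilde y_k)=a_k^2y_k+\tilde a_k^2\tilde y_k+(a_k-\tilde a_k)(\tilde a_k\tilde y_k-a_ky_k).$$

We obtain

$$\sum_j\bar\lambda_j\Bigl[\Bigl(\sqrt{S_j}-\sqrt{\tilde S_j}\Bigr)^2+\sum_{k\in K_j}(a_k-\tilde a_k)(\tilde a_k\tilde y_k-a_ky_k)\Bigr]\le0 .$$

For linear goods, $a_k=\tilde a_k=1$. For the other goods, $\sqrt{f'_k(t)}$ is nonincreasing and $t\sqrt{f'_k(t)}$ is strictly increasing. Each product in the inner sum is therefore nonnegative, and vanishes only if $a_k=\tilde a_k$.

Hence, $S_j=\tilde S_j$ and $a_k=\tilde a_k$ for all $j$ and $k$. Every $f_k$ is thus affine between $y_k$ and $\tilde y_k$, and $U_j(\tilde y)-U_j(y)=\tilde S_j-S_j=0$. ∎

For a connected game with moderate returns, I write $\mu(B)$ for the common payoff vector of its reciprocal outcomes. I call $\mu$ the *reciprocal solution*.

### 3.4 Bargaining theory

Let $\varphi$ be a bargaining solution on some class of games.

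**Axiom 8** (Coalitional stability). *No coalition blocks $\varphi(B)$.*

**Axiom 9** (Independence of irrelevant alternatives). *Let $B,B'$ have the same players, goods, and return functions, with $F_i\subseteq F'_i$ for all $i$ and $d(B)=d(B')$. If $\varphi(B')\in U(F)$, then $\varphi(B)=\varphi(B')$.*

Axiom 9 is weaker than the axiom of Nash (1950), whose hypothesis only requires $F\subseteq F'$ and the same disagreement point. In particular, the NBS with disagreement point $d$ satisfies it.

The next lemma links the axioms to reciprocity. It adds actions that no player would use alone, but that leave only one stable payoff vector.

**Lemma 10.** *Let $n\ge3$, let $y$ be a reciprocal outcome of any game $B$, and let $u=U(y)$. There is a game $B'$, related to $B$ as in Axiom 9, in which every feasible payoff vector other than $u$ is blocked by one or two players. If the $F_i$ are polytopes, so are the $F'_i$.*

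*Proof.* Let $\lambda$ be weights for $y$, and put $R:=\max_i\lambda_i(u_i-d_i(B))$. By Lemma 5, $R\ge0$. Let $\hat y^i$ agree with $y$ on $K_i$ and be zero elsewhere. For a constant $G>0$, define

$$E_i:=\Bigl\{\hat y^i-\frac g{\lambda_i}e_i+\frac g{\lambda_j}e_j\ \Bigm|\ j\in N\setminus\{i\},\ g\in[G,G+R]\Bigr\},\qquad F'_i:=\operatorname{conv}(F_i\cup E_i).$$

That is, player $i$ can now produce their own part of $y$, provided they also make a large gift of value $g$ to someone else. These sets satisfy Definition 2, and $F'_i$ is a polytope if $F_i$ is.

First, I choose $G$. Each action in $F'_i$ has the form $x+t(b-x)$ with $x\in F_i$, $b\in\operatorname{conv}E_i$, and $t\in[0,1]$. Whatever the others contribute, switching from $x$ to this action changes $U_i$ by at most

$$t\Bigl(y_i-x_i-\frac G{\lambda_i}+\sum_{k\in K_i\setminus\{i\}}f'_k(0)\,|y_k-x_k|\Bigr).$$

By compactness, we can fix $G$ such that the bracket is negative for all $i$ and $x\in F_i$. Then all new actions are strictly dominated, and $d(B')=d(B)$.

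Second, every $b\in E_i$ has $q\cdot b=\sum_{k\in K_i}q_ky_k$, because $q_i=\lambda_i$ and $q_j=\lambda_j$. Hence, $y$ is also reciprocal in $B'$.

Now let $v$ be feasible in $B'$ and not blocked by one or two players. Put $\delta_i:=\lambda_i(v_i-u_i)$. Lemma 5 gives $\sum_i\delta_i\le0$. Since $v_i\ge d_i(B)$, we also have $\delta_i\ge-R$.

Suppose $\delta_i+\delta_j<0$ for some $i\neq j$, and choose $\tau$ with $\delta_i<\tau<-\delta_j$. Then $|\tau|\le R$, so there are $g_i,g_j\in[G,G+R]$ with $g_j-g_i=\tau$. Let $i$ give $g_i$ to $j$, and let $j$ give $g_j$ to $i$. They obtain

$$u_i+\tau/\lambda_i>v_i\qquad\text{and}\qquad u_j-\tau/\lambda_j>v_j ,$$

so they block $v$, a contradiction.

Thus, all the sums $\delta_i+\delta_j$ are nonnegative. They add up to $(n-1)\sum_i\delta_i\le0$, so they all vanish. Since $n\ge3$, this forces $\delta=0$. ∎

**Theorem 11.** *Let $n\ge3$. On the class of connected additively separable games with $n$ players, the reciprocal solution is the unique bargaining solution satisfying Axioms 8 and 9. It remains unique if Axiom 8 is imposed only for coalitions of one or two players. Both statements also hold on the subclass in which all $F_i$ are polytopes.*

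*Proof.* The solution $\mu$ is well defined by Lemmas 4 and 7, and stable by Lemma 5(i).

For Axiom 9, suppose $\mu(B')=U(z)$ with $z\in F\subseteq F'$. By Lemma 5(ii), $z$ is reciprocal in $B'$. Shrinking the action sets can only lower the right side of (1). Hence, $z$ is reciprocal in $B$, and $\mu(B)=\mu(B')$.

Conversely, let $\varphi$ satisfy Axiom 9 and never be blocked by one or two players. Let $y$ be any reciprocal outcome of $B$, and take $B'$ from Lemma 10. This game is connected, since it has all the edges of $B$. We must have $\varphi(B')=U(y)$, which is feasible in $B$. Axiom 9 gives

$$\varphi(B)=U(y)\qquad\text{for every reciprocal outcome }y\text{ of }B.\tag{4}$$

Hence, $\varphi=\mu$. ∎

The polytope case is that of finitely many pure actions. Next, I determine how far additive separability can be relaxed within Definition 2.

**Theorem 12.** *Let $n\ge3$, and let $\mathcal R$ be a set of return functions. Consider the class of connected $n$-player games whose return functions lie in $\mathcal R$. A bargaining solution satisfying Axioms 8 and 9 exists on this class if and only if every $f\in\mathcal R$ is moderate. In that case, the reciprocal solution is the only one.*

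*Proof.* If every $f\in\mathcal R$ is moderate, the proof of Theorem 11 applies word for word.

Otherwise, note that the derivation of (4) does not use moderation. It thus suffices to find a game in the class with two reciprocal outcomes whose payoffs differ.

Let $f\in\mathcal R$ not be moderate. The function $t^2f'(t)$ is continuous, zero at $0$, and positive elsewhere. If it were injective, it would be strictly increasing. So there are $0<a<b$ with $a^2f'(a)=b^2f'(b)$. With $c:=\sqrt{f'(a)f'(b)}$, we have

$$af'(a)=cb,\qquad bf'(b)=ca .$$

Give players 1 and 2 one extra good each, $k_1$ and $k_2$, with return function $f$. Let

$$\begin{aligned}
F_1&=\operatorname{conv}\bigl(\{0,\ b(e_{k_2}-ce_1)\}\cup\{e_j-e_1\mid 3\le j\le n\}\bigr),\\
F_2&=\operatorname{conv}\{0,\ b(e_{k_1}-ce_2)\},\\
F_j&=\operatorname{conv}\{0,\ e_1-e_j\}\qquad(3\le j\le n).
\end{aligned}$$

This game is connected. Let player 1 play $a(e_{k_2}-ce_1)$, player 2 play $b(e_{k_1}-ce_2)$, and the others play $0$. Take $\lambda_2=a$ and all other weights equal to $b$.

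Then $q_{k_1}=bf'(b)=c\lambda_2$ and $q_{k_2}=af'(a)=c\lambda_1$. Every action has $q$-value zero, so all $h_i(q)$ vanish. The left side of (1) is $-abc+abc=0$ for players 1 and 2, and zero for the others. Hence, this outcome is reciprocal.

Exchanging $a$ and $b$ in the chosen actions and weights gives a second reciprocal outcome. Player 1 gets $f(b)-ca$ in the first and the smaller amount $f(a)-cb$ in the second. This contradicts (4). ∎

### 3.5 Observations

From here on, all games are additively separable.

#### 3.5.1 The axioms

Three players are needed for uniqueness. With two, one can pick the individually rational, Pareto optimal point that is best for player 1, or the one that is best for player 2. Both rules satisfy the axioms.

It is also necessary to state Axiom 9 for individual feasible sets. Take three players with $F_i=\operatorname{conv}(\{0\}\cup\{e_j-e_i\mid j\ne i\})$, and translate either $F_1$ or $F_2$ by $e_3$. The two resulting games have the same $F$ and $d$. With equal weights, their reciprocal payoffs are $(1,0,0)$ and $(0,1,0)$. By Theorem 11, no stable solution satisfies Nash's axiom for the aggregate feasible set.

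#### 3.5.2 Relation to the Nash bargaining solution

Definition 3 shows that $\mu$ respects relabelings of players and rescalings of utilities. Merging two players with identical utility functions leaves payoffs unchanged, since we can add their action sets and their weights.

Now suppose players differ only in size. That is, $F_i=\rho_iF$, where the $\rho_i>0$ sum to one and $F\subseteq\mathbb R^n_{\ge0}$ contains a positive vector. Let $u$ maximize $\prod_iu_i^{\rho_i}$ on $F$, and put $\lambda_i=\rho_i/u_i$. The first-order condition gives $h_i(\lambda)=\rho_i=\lambda_iu_i$.

In this case, $\mu$ is the NBS measured from the floor, with the population weights proposed by Harsanyi and Selten (1972). The two can come apart when players differ in what they are able to do for others.

#### 3.5.3 Fractional coalitions

There is a second argument for $\mu$ that does not use Axiom 9. In ECL, a player may stand for many universes, only some of which leave the compromise. Suppose that withdrawing a fraction $s_j$ of them forfeits the same fraction of $u_j$. Say that $u$ is *fractionally blocked* if there are $s\in[0,1]^n\setminus\{0\}$ and $x^i\in F_i$ with

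$$\sum_is_ix^i_j>s_ju_j\qquad\text{whenever }s_j>0 .$$

The separation argument of Debreu and Scarf (1963) and Aubin (1981) now leaves a single point.

**Proposition 13.** *In a connected additively separable game, $\mu(B)$ is the only feasible payoff vector that is not fractionally blocked.*

*Proof.* If $u$ is reciprocal, then

$$\sum_{j:\,s_j>0}\lambda_j\sum_is_ix^i_j\le\sum_is_i\,\lambda\cdot x^i\le\sum_is_i\lambda_iu_i ,$$

so $u$ is not fractionally blocked.

Conversely, let $u\in F$ not be fractionally blocked. Then the convex set $\sum_i\operatorname{conv}(\{0\}\cup(F_i-u_ie_i))$ misses the open positive orthant. Separation gives a nonzero $\lambda\ge0$ with $h_i(\lambda)\le\lambda_iu_i$ for all $i$. As in Lemma 4, a zero weight would spread along edges to all players. So $\lambda>0$, and $u$ is reciprocal. ∎

#### 3.5.4 Games that are not connected

Let $C(i)$ be the strongly connected component of player $i$. Restricting a game to the players and coordinates of one component gives a connected game. Collect the reciprocal payoffs of these games in a vector $d^*$, and their weights in a vector $\lambda$. Contributions between components are nonnegative, so some $u\in F$ satisfies $u\ge d^*$.

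I define $\mu(B)$ as the NBS with disagreement point $d^*$. It maximizes $\prod_i(u_i-d^*_i)$ over $\{u\in F\mid u\ge d^*\}$, where the product runs over the players who can get more than $d^*_i$ in that set. In a connected game, this returns $d^*$ and agrees with the earlier definition. In every game,

$$\lambda_i\mu_i(B)\ \ge\ \sum_{j\in C(i)}\lambda_jx_j\qquad\text{for all }i\in N,\ x\in F_i.\tag{5}$$

**Proposition 14.** *In every additively separable game, $\mu(B)$ is Pareto optimal and unblocked.*

*Proof.* A Pareto improvement would increase the Nash product. Given a coalition $P$, choose a component $C$ that meets $P$ and receives no edge from any other component meeting $P$. The members of $P\cap C$ get nothing from $P\setminus C$. By Lemma 5, applied within $C$, they cannot all get more than $d^*$. ∎

I do not claim Axiom 9 for this extension.

## 4 Incomplete information

In this section, I apply the solution to Bayesian bargaining games (Section 4.1). I bound the effect of errors in the action sets (Section 4.2) and of higher-order uncertainty (Section 4.3).

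### 4.1 Formal setup

I use the model of Treutlein (2023, Sec. 5). There are $n$ universes and a finite set of types $T$. Type $s$ chooses $\alpha_s$ from a nonempty compact convex set $\mathcal A_s\subseteq\mathbb R^T_{\ge0}$. Type $t$ assigns probability $p(s\mid t)$ to any other given universe having type $s$, and expects

$$EU_t(\alpha)=\alpha_{t,t}+(n-1)\sum_{s\in T}p(s\mid t)\,\alpha_{s,t}.$$

I divide these payoffs by $n$. The result is an additively separable game whose players are the types. Hence, $\mu$ gives a Pareto optimal compromise that no coalition of types blocks. This does not require the beliefs to come from a common prior.

### 4.2 Errors in the action sets

A *circulation* is a nonnegative matrix $\gamma$ whose $i$-th row and $i$-th column have the same sum $\gamma_i$, for every $i$. By (2), the flows of value $\lambda_jx^i_j$ at a reciprocal outcome form a circulation. The next lemma shows that any feasible circulation that carries nearly all of the value approximately determines the payoffs.

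**Lemma 15.** *Let $B$ be an additively separable game with nonnegative actions, not necessarily connected, and let $u=\mu(B)$. Let $\ell\ge0$ be a vector, let $x^i\in F_i$, and let $\gamma$ be a circulation with $\gamma_{ij}\le\ell_jx^i_j$. Put $W:=\ell\cdot u$ and $\Gamma:=\sum_i\gamma_i$. Then $W\ge\Gamma$ and*

$$\sum_i|\ell_iu_i-\gamma_i|\le2\sqrt{W(W-\Gamma)} .$$

*Proof.* Let $w_i:=\ell_iu_i$ and $I:=\{i\mid\gamma_i>0\}$. For $i\in I$, we have $\ell_i>0$, so we can put $r_i:=\lambda_i/\ell_i$ with $\lambda$ from (5).

Every positive entry of a circulation lies on a cycle of positive entries. Hence, $\gamma_{ij}>0$ implies $j\in C(i)\cap I$. By (5),

$$r_iw_i\ge\sum_{j\in I}\gamma_{ij}r_j\qquad(i\in I).$$

Divide by $r_i\gamma_i$ and apply Jensen's inequality to get

$$\gamma_i\log\frac{w_i}{\gamma_i}\ge\sum_{j\in I}\gamma_{ij}(\log r_j-\log r_i).$$

The right sides sum to zero, because $\gamma$ is a circulation. Since $\log t\le2(\sqrt t-1)$, it follows that

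$$Z:=\sum_i\sqrt{w_i\gamma_i}\ \ge\ \Gamma .$$

Also $Z\le\sqrt{W\Gamma}$, so $W\ge\Gamma$. Finally, factor $w_i-\gamma_i$ as a difference of squares. The Cauchy–Schwarz inequality gives

$$\Bigl(\sum_i|w_i-\gamma_i|\Bigr)^2\le(W+\Gamma)^2-4Z^2\le(W-\Gamma)(W+3\Gamma)\le4W(W-\Gamma).\qquad∎$$

**Proposition 16.** *Let $B,B'$ be additively separable games with the same two or more players and nonnegative actions. Let $B$ be connected, with weights $\lambda$, and let $0<\varepsilon\le1/4$. Suppose that for each action $x$ in either game, the same player has an action $x'\ge(1-\varepsilon)x$ in the other game. Then*

$$\sum_i\lambda_i\,|\mu_i(B')-\mu_i(B)|\le5\sqrt\varepsilon\,\sum_i\lambda_i\mu_i(B).$$

*Proof.* Write $\mu(B)=\sum_ix^i$. Since $B$ has an edge, $\lambda\cdot\mu(B)>0$, and we can normalize it to $1$. Apply Lemma 15 to $B'$ with $\ell=\lambda$ and $\gamma_{ij}=(1-\varepsilon)\lambda_jx^i_j$.

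Then $\gamma_i=(1-\varepsilon)\lambda_i\mu_i(B)$, $\Gamma=1-\varepsilon$, and $W\le(1-\varepsilon)^{-1}$. Hence, $W(W-\Gamma)\le(1-\varepsilon)^{-2}-1\le4\varepsilon$. The sum in question is at most $4\sqrt\varepsilon+\varepsilon$. ∎

The constant does not depend on the number of players. Moreover, the proof only needs actions in $B'$ above the vectors $(1-\varepsilon)x^i$, and the bound on $W$. Both hold eventually along any sequence of games converging to $B$ in Hausdorff distance. So $\mu$ is continuous at connected games.

### 4.3 Higher-order uncertainty

Continuity is not enough to dispense with common knowledge. Stability lets every type withdraw, and withdrawals can spread along a chain of beliefs, as in the email game of Rubinstein (1989).

**Example 17.** There are three equally common value systems $v\in\mathbb Z_3$. A universe with system $v$ chooses $b\in[0,1]$, giving $(1-b)/2$ to $v$ and $b$ to $v+1$. With known shares, $b=1$ is reciprocal and doubles everyone's stand-alone payoff.

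Now take types $1,\dots,M$, where type $k$ has system $k\bmod3$. Type $k$ assigns probability $1/3$ to each of $k-1$, $k$, and $k+1$. The two end types assign the missing third to themselves.

All but two types have correct beliefs about the shares. Yet type 1 expects no help from anyone, so stability forces it to choose $b=0$. Then type 2 expects no help, and so on. However large $M$ is, nobody cooperates.

I now show that this cannot happen on a large scale under a common prior on which the model is probably nearly right.

Fix a *reference game*. It has a finite set $V$ of at least two value systems, with shares $\rho_v>0$ summing to one and compact convex action sets $\mathcal A_v\subseteq[0,1]^V$. Assume that the game with $F_v=\rho_v\mathcal A_v$ is connected. Let $u$ be its reciprocal payoff vector, with weights normalized by $\lambda\cdot u=1$. Put $c_v:=\lambda_v/\rho_v$ and $L:=\max_vc_v$.

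**Definition 18** (Elaboration). An *elaboration* of the reference game is a game as in Section 4.1 with the following properties.

- Beliefs come from a common prior $p$ on $T^n$ that is invariant under permuting universes. Each type has marginal probability $p(t)>0$.
- All action sets lie in $[0,1]^T$.
- There are disjoint sets $T_v\subseteq T$ of *normal* types, one for each $v\in V$. For $s\in T_v$, the projection of $\mathcal A_s$ onto the normal coordinates is a copy of $\mathcal A_v$, where $a\in\mathcal A_v$ gives $a_w$ to every type in $T_w$.

Let $\theta(t)$ be the random fraction of universes that have type $t$. The *error* of the elaboration is

$$\varepsilon:=1-\mathbb E[\kappa],\qquad\text{where }\ \kappa:=\min_{v\in V}\frac{\theta(T_v)}{\rho_v}\in[0,1].$$

Thus, $\kappa$ is the largest fraction of the multiverse that has exactly the reference composition. Types that are not normal may have any values and options within the stated bounds. Normal types may hold any beliefs compatible with the prior, and they have total probability at least $1-\varepsilon$.

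**Theorem 19.** *For every elaboration with error $\varepsilon$, the payoffs $u'$ chosen by $\mu$ satisfy*

$$\sum_{v\in V}\sum_{t\in T_v}p(t)\,c_v\,|u'_t-u_v|\ \le\ 3\sqrt{L\varepsilon}+6L\varepsilon .$$

*Proof.* In Appendix A. ∎

For instance, suppose that the distribution of the universes' value systems is within total variation distance $\delta$ of independent draws from $\rho$. Since $1-\kappa\le\sum_v|\theta(T_v)-\rho_v|/\rho_v$, we get

$$\varepsilon\le\delta+\sum_v(n\rho_v)^{-1/2}.$$

In a large world, the second term is negligible. Nothing has to be assumed about the further information that normal types receive.

## 5 Discussion

### 5.1 Floors and disagreement points

The reciprocal solution depends on the floor, and my results do not say which floor is right. It does have to be a lower bound on contributions. If outsiders are expected to play a Nash equilibrium that other actions undercut, there may be no stable payoff at all (Treutlein 2023, Sec. 6.2).

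Once the floor is fixed, no further disagreement point has to be chosen. Treutlein suggests obtaining stability by using the stand-alone payoffs under his threat-free floor as the disagreement point. This protects single players but does not protect larger coalitions. In Example 1, that floor is zero and the stand-alone payoffs are $(3,3,3)$, yet the NBS is blocked.

### 5.2 Dependency equilibria

Treutlein (2023, Sec. 5.5.1) proves that $\alpha$ is a dependency equilibrium if there is a profile $\beta$ with $EU_t(\alpha)\ge EU_t(\beta_{-t},\beta'_t)$ for all $t$ and $\beta'_t$.

Suppose each type has an action $\beta_t$ that gives zero to all other types. Then the right side is at most the stand-alone payoff of $t$. Hence, every profile realizing $\mu$ is a dependency equilibrium, and can be supported by the conditional beliefs that ECL requires.

As with the NBS, several profiles may realize the same payoffs. They form a compact convex set, so players can use a fixed convention such as the profile of least norm.

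## 6 Conclusion and future work

On connected additively separable games with a given floor and at least three players, stability and independence of irrelevant alternatives for individual feasible sets leave exactly one compromise. It gives each value system the worth of its contribution. The characterization extends to moderate returns and to no larger class of return functions. In the additively separable case, the compromise is robust to higher-order uncertainty under a common prior.

Several questions remain:

- Can the floor itself be derived from axioms?
- Which other non-separable value systems can be admitted? Theorem 12 does not cover average utilitarianism or complementarities between different goods.
- Does Theorem 11 extend to a continuum of value systems?
- Example 17 shows that Theorem 19 needs some consistency between beliefs. How far can the common prior be weakened?

## Appendix A: Proof of Theorem 19

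In each state of the world, I select a subpopulation with exactly the reference composition. The reference compromise defines a circulation on it. Averaging over states gives a circulation among types, to which Lemma 15 applies.

Since the prior is invariant under permutations, $\mathbb E[\theta(t)]=p(t)$ and

$$\mathbb E[\theta(s)\theta(t)]=\frac{p(t)}n\bigl(\mathbb 1_{s=t}+(n-1)p(s\mid t)\bigr).$$

Hence, in the game among types, action $\alpha_s$ contributes

$$\frac{\mathbb E[\theta(s)\theta(t)]}{p(t)}\,\alpha_{s,t}\tag{6}$$

to the payoff of $t$.

Choose $a^v\in\mathcal A_v$ with $u=\sum_v\rho_va^v$. Dividing (2) by $\rho_v$ gives

$$\sum_w\rho_wc_wa_w\le c_vu_v\quad\text{for all }a\in\mathcal A_v,\quad\text{with equality for }a=a^v.\tag{7}$$

We also have $\sum_v\rho_vc_vu_v=1$.

**The circulation.** For $s\in T_v$ and $\kappa>0$, define

$$\theta_0(s):=\frac{\kappa\rho_v}{\theta(T_v)}\,\theta(s).$$

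Set $\theta_0(s):=0$ if $\kappa=0$ or $s$ is not normal. Then $0\le\theta_0\le\theta$ and $\theta_0(T_v)=\kappa\rho_v$.

For $s\in T_v$ and $t\in T_w$, put

$$\ell_t:=p(t)c_w,\qquad\gamma_{st}:=\mathbb E[\theta_0(s)\theta_0(t)]\,c_wa^v_w ,$$

and let all other entries be zero. By (7), the row sum at $s\in T_v$ is

$$\mathbb E[\kappa\theta_0(s)]\sum_w\rho_wc_wa^v_w=\mathbb E[\kappa\theta_0(s)]\,c_vu_v .$$

The column sum at $t\in T_w$ is

$$\mathbb E[\kappa\theta_0(t)]\,c_w\sum_v\rho_va^v_w=\mathbb E[\kappa\theta_0(t)]\,c_wu_w .$$

So $\gamma$ is a circulation, with total $\Gamma=\mathbb E[\kappa^2]$. Put $\eta:=1-\Gamma$. Since $1-\kappa^2\le2(1-\kappa)$, we have $\eta\le2\varepsilon$.

Each $s\in T_v$ has an action that gives $a^v_w$ to all types in $T_w$. By (6) and $\theta_0\le\theta$, its contribution vector $x^s$ satisfies $\gamma_{st}\le\ell_tx^s_t$. For the other types, any action will do. The hypotheses of Lemma 15 are therefore met.

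**The bound on $W$.** Let $\alpha$ be a profile realizing $u'$. By (6),

$$W=\sum_t\ell_tu'_t=\mathbb E\Bigl[\sum_{s\in T}\sum_{w\in V}\sum_{t\in T_w}\theta(s)\theta(t)\,c_w\alpha_{s,t}\Bigr].$$

Split $\theta(s)\theta(t)$ into $\theta_0(s)\theta_0(t)$ and a nonnegative remainder. In each state, (7) bounds the first part of the sum by

$$\sum_v\sum_{s\in T_v}\theta_0(s)\,\kappa\,c_vu_v=\kappa^2 .$$

The remainder has total mass at most $1-\kappa^2$, and $c_w\alpha_{s,t}\le L$. Hence, $W\le\Gamma+L\eta\le1+L\eta$. Lemma 15 gives

$$\sum_t|\ell_tu'_t-\gamma_t|\le2\sqrt{(1+L\eta)L\eta}\le2\sqrt{L\eta}+2L\eta .\tag{8}$$

**Comparison with the reference payoffs.** For $t\in T_w$, we have

$$\ell_tu_w-\gamma_t=\mathbb E[\theta(t)-\kappa\theta_0(t)]\,c_wu_w\ge0 .$$

Since $u_w\le1$, these differences sum to at most $L\,\mathbb E[1-\kappa^2]=L\eta$. Together with (8), this yields

$$\sum_{w\in V}\sum_{t\in T_w}p(t)\,c_w\,|u'_t-u_w|\le2\sqrt{L\eta}+3L\eta\le3\sqrt{L\varepsilon}+6L\varepsilon .\qquad∎$$
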